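# On the Performance of Packetized Gaussian Links with $K$ Coding Layers under Jamming with $M$ Power Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firouzbakht, Noubir and Salehi solved a zero-sum game between a rate-adaptive transmitter and a jammer with average and peak power limits. In their game the jamming levels are given, and a packet is either received or lost. We determine how much each side gains when these restrictions are relaxed, for an AWGN link with long packets and Gaussian jamming. The jammer places $M$ power levels freely. The transmitter knows these levels and divides each packet into $K$ parts, which may be encoded in any way and are counted separately. If $M\le K$, the throughput is within half a nat per channel use of the capacity under constant jamming. If $M>K$, we give a formula for the loss whose error is bounded by an absolute constant for all parameters and vanishes as the loss grows. For fixed $K<M$, fixed noise and average jamming powers, and a peak-to-average ratio of at least $\ln(1+\mathrm{SNR})$, the loss per channel use is $\frac12\ln^{(K+1)}\mathrm{SNR}-\frac12\ln^{(M+1)}\mathrm{SNR}$, up to an explicit constant and a vanishing term. Here $\ln^{(j)}$ is the $j$-fold logarithm. In this regime, against a jammer with more levels than there are parts, $\ln^*\mathrm{SNR}-O(1)$ parts are necessary and sufficient for a bounded loss. We also find the largest high-SNR randomization gain that $M$ levels can give against undivided packets with freely chosen rates.

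## I. Introduction

A wireless link shares its medium with anyone who transmits, and most links carry packets whose rate can be chosen anew each time. This creates an opening for a jammer with little energy. It can save power on most packets and spend it on a few, because a packet that meets more interference than it was coded for is lost entirely. Selective jamming is known to be effective against IEEE 802.11 rate adaptation [4].

For a fixed rate, jamming under an average power limit was analyzed by Hughes and Narayan [5], and with fading by Amariucai and Wei [6]. Firouzbakht, Noubir and Salehi [1], [2] let the transmitter randomize its rate, and later treated nonzero-sum payoffs [3]. For a given set of jamming levels, they found the equilibrium in closed form. They also found a threshold $J_{\rm TH}<J_{\max}$ on the average power, above which a randomizing jammer does as much harm as one that always uses its peak power $J_{\max}$. They call $J_{\max}/J_{\rm TH}$ the randomization gain. They do not optimize the levels against freely chosen rates, and they do not allow partial decoding.

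Partial decoding through superposition [7], [8] is the basis of the broadcast approach to fading channels [9]–[11]. For a known fading law, finitely many layers or feedback levels can be optimized numerically [12], and a few layers have been observed to perform almost as well as a continuum [11, Sec. 2.2]. The closest worst-case result that we know is due to Yoo, Liu, Shamai and Tian [13]. They find the largest loss relative to ergodic capacity over fading laws with a given number of states, with no moment constraint and no limit on the number of layers. We know of no earlier result that gives the cost of limiting the number of layers against an adversary with an average power budget.

In this work the transmitter has $K$ parts per packet and the jammer has $M$ levels. Let $P$, $N$ and $J_{\rm ave}$ be the signal, noise and average jamming powers, and let $S=P/(N+J_{\rm ave})$. Fix $K<M$, $N$ and $J_{\rm ave}$, and let $P\to\infty$ with $J_{\max}/J_{\rm ave}\ge\ln(1+S)$. We show that the value of the game, in nats per two channel uses, is

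$$
\ln S-\ln^{(K+1)}S+\ln^{(M+1)}S+\ln\Big(1+\frac{N}{J_{\rm ave}}\Big)+o(1).\tag{1}
$$

The model of [1] is the case $K=1$, where the loss is of order $\ln\ln S$. Each additional part replaces the leading term of the loss by its logarithm, and no code does better.

Our contributions, all for long packets and Gaussian jamming, are the following.

- We construct an explicit $K$-layer code whose guarantee holds at every SNR and against every jamming distribution (Theorem 1). We show that $M\le K$ levels cause a loss of at most half a nat per channel use (Theorem 2).
- For $M>K$ we determine the value up to an absolute constant, uniformly in $K$, $M$ and all powers. The error vanishes as the loss grows (Theorem 3).
- The lower bound on the loss covers arbitrary $K$-part codes. It also covers a transmitter that sees each packet's jamming power in advance and picks from a table of $K$ rates. It survives power control that is independent of the jamming power (Theorem 4).
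- For $K=1$ with freely chosen rates, and fixed $N$, $J_{\rm ave}$ and $M\ge2$, we show that the largest randomization gain is $(1+o(1))\ln S/\ln^{(M)}S$. At high SNR, three well-placed levels beat any fixed number of equally spaced ones (Corollary 3).

Sections II and III describe the link and the game. Section IV introduces an extremal problem that governs both players and uses it to build codes. Section V proves the matching bounds. Section VI treats two high-SNR special cases, and Section VII concludes.

## II. System Model and Problem Statement

### A. The Channel Model

The link is a real discrete-time AWGN channel with signal power $P>0$ and noise variance $N>0$. During a packet, the jammer adds i.i.d. Gaussian noise of variance $J$. We measure all powers in units of $J_{\rm ave}$, so that $J_{\rm ave}=1$. We measure rates in nats per **two** channel uses. The capacity at jamming power $t$, and its shortfall from the capacity at the average power, are

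$$
c(t)=\ln\Big(1+\frac{P}{N+t}\Big),\qquad d(t)=c(1)-c(t).
$$

The function $d$ is continuous and strictly increasing, and $d(1)=0$.

### B. The Transmitter Model

A *$K$-part code* of length $2T$ carries independent uniform messages $W_1,\dots,W_K$, where $W_i$ takes $e^{TR_i}$ values. The encoder is any map from these messages to vectors $X\in\mathbb R^{2T}$ with $\|X\|^2\le 2TP$. There is no feedback within a packet. The decoder sees the channel output and $J$, and produces estimates $\widehat W_i$. The *throughput* is

$$
\sum_{i=1}^K R_i\Pr[\widehat W_i=W_i].
$$

One may think of a packet with $K$ separately checked subframes.

### C. The Jammer Model

The jammer draws $J$ independently of the messages and of the transmitter's random choices. It must satisfy $\mathbb E J\le1$ and $J\le\rho$, where $\rho=J_{\max}/J_{\rm ave}\ge1$. Its *levels* are the values that $J$ takes with positive probability.

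**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\lambda(t)=\ln(1+t)$ | $\lambda^j$ is its $j$-fold iterate, with $\lambda^0(t)=t$ and $\lambda^\infty(t)=0$ |
| $\theta=1/(N+1)$ | the jammer's share of the average total noise |
| $S=\theta P$ | SNR at the average jamming power |
| $L=c(1)=\lambda(S)$ | capacity under constant jamming at the average power |
| $D=d(\rho)$ | loss under constant jamming at the peak power |
| $A=\min\{L,\rho\}$ | the smaller of the capacity and the peak-to-average ratio |

## III. Game Model

### A. The Strategy Sets

Let $\mathbf Y_M$ be the set of distributions on $[0,\rho]$ with mean at most $1$ and at most $M$ levels, and let $\mathbf Y_\infty=\bigcup_M\mathbf Y_M$. For $y\in\mathbf Y_\infty$, let $Z_K(y)$ be the upper limit, as $T\to\infty$, of the supremum of the throughput over $K$-part codes. Randomizing the code cannot increase it, by linearity. The *value* is

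$$
V_{K,M}=\inf_{y\in\mathbf Y_M}Z_K(y),\tag{2}
$$

and $L-V_{K,M}$ is the *loss*.

### B. The Utility Functions

We place $Z_K$ between two explicit utilities.

*Layered codes.* Choose cumulative powers $0=z_0\le z_1\le\dots\le z_K\le P$, thresholds $0\le t_1\le\dots\le t_K$, and rates

$$
0\le r_i\le\ln\frac{N+t_i+z_i}{N+t_i+z_{i-1}}.\tag{3}
$$

Layer $i$ has power $z_i-z_{i-1}$. The receiver decodes from layer $K$ downward, treating lower layers as noise. By the superposition coding theorem [7], [8], rates arbitrarily close to the $r_i$ can be sent so that layer $i$ is decoded with vanishing error probability whenever $J\le t_i$. The payoff is $\sum_i r_i\mathbf 1\{J\le t_i\}$. Let $Z_K^{\rm lay}(y)$ be the supremum of its expectation.

*Genie-aided tables.* The transmitter fixes $K$ thresholds, is told $J$, and then uses the best threshold that withstands $J$. The payoff is $\max\{c(t_i):t_i\ge J\}$, or zero if there is no such threshold. Let $Z_K^{\rm gen}(y)$ be the supremum of its expectation.

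Define $V^{\rm lay}_{K,M}$ and $V^{\rm gen}_{K,M}$ as in (2). For a fixed set of available levels, the jammer's strategies form a polytope and the minimax theorem applies. These quantities are therefore the values of the mixed-strategy games, minimized over the placement of the levels. As in [1], the transmitter knows the placement. For $K=1$, both utilities are the AWGN utility of [1] with freely chosen rates.

**Lemma 1.** *For every $y\in\mathbf Y_\infty$, we have $Z_K^{\rm lay}(y)\le Z_K(y)\le Z_K^{\rm gen}(y)$.*

*Proof.* See Appendix A. ∎

The constant jammer $J=1$ shows that all three values are at most $L$.

## IV. Game Characterization

### A. An Extremal Problem Shared by the Players

An *$n$-cell grid* on $[0,x]$ is a sequence $0=s_0\le s_1\le\dots\le s_n=x$. Define

$$
U(s)=\sum_{i=1}^n(s_i-s_{i-1})e^{-s_{i-1}},\qquad \Phi_n(x)=\min_s U(s).
$$

Thus $\Phi_n(x)$ is the least upper Riemann sum of $e^{-t}$ with $n$ cells. It will measure the power that the transmitter needs for $n$ layers. It will also measure the power that the jammer needs when it uses $n+1$ levels against one layer.

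**Lemma 2.** *The function $\Phi_n(x)$ is nondecreasing in $x$ and nonincreasing in $n$. For $x>0$, the cell widths of the optimal grid, from right to left, are $w,\lambda(w),\dots,\lambda^{n-1}(w)$, where $w$ makes their sum equal to $x$. Moreover,*

$$
1-e^{-x}\le\Phi_n(x)\le1-e^{-x}+\lambda^{n-1}(x),\tag{4}
$$

*and, as $x\to\infty$, uniformly in $n\ge1$,*

$$
\lambda^n(x)-O\Big(\frac{\ln x}{x}\Big)\le\ln\Phi_n(x)\le\lambda^n(x).\tag{5}
$$

*Proof.* See Appendix B. ∎

We will also use the following consequence of the chain rule:

$$
0\le(\lambda^n)'(t)\le\frac1{1+t}\qquad(n\ge1,\ t\ge0).\tag{6}
$$

### B. Existence of a Robust Layered Code

The equilibrium strategy of [1] randomizes the rate so that the expected payoff is affine in $J$ on the levels in use. We borrow this idea, but obtain an affine lower bound from a single layered code. The parameters $z$ and $b$ below leave room for one more layer underneath.

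**Lemma 3.** *Let $u,b,z\ge0$ and $h\ge1$, and suppose that*

$$
R=\ln\frac{P+N+1}{N+b+z+h(1+u)}>0.\tag{7}
$$

*Put $x=\min\{R,\rho\}$, so that $x\le A$. Let $s$ be an $n$-cell grid on $[0,x]$ with $U(s)\le1-e^{-x}+u$. Then one can place $n$ layers with thresholds $t_i=b+hs_i$ above a reserved power $z$, within total power $P$, so that they deliver at least $R-J/h$ for every $J\in[0,\rho]$.*

*Proof.* Take $r_i=s_i-s_{i-1}$ for $i<n$, and $r_n=R-s_{n-1}$. Starting from $z_0=z$, define $z_i$ by equality in (3). The numbers $q_i=N+b+hs_i+z_i$ satisfy

$$
q_i=e^{r_i}\big(q_{i-1}+h(s_i-s_{i-1})\big).
$$

Solving this recursion and using (7),

$$
q_n=e^R\big(N+b+z+hU(s)\big)\le P+N+1-he^{R-x}\le P+N.
$$

Hence $z_n\le P$.

The total rate is $R$. If $i$ is the least index with $J\le t_i$, the lost rate is $s_{i-1}\le J/h$. If $J>t_n$, then $\rho\ge J>hx\ge x$. In that case $x=R$, and the lost rate is $R\le J/h$. ∎

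With $h=1$ and $b=z=0$, the rate (7) is $L-\lambda(\theta u)$. The expected payoff is then at least

$$
L-\lambda(\theta u)-1.\tag{8}
$$

If the rate (7) is not positive, this guarantee holds trivially.

**Theorem 1.** *For all $P,N>0$, $\rho\ge1$ and $K\ge1$, there is a $K$-layer code whose expected payoff against every distribution on $[0,\rho]$ with mean at most $1$ is at least*

$$
L-\lambda\big(\theta\lambda^{K-1}(A)\big)-1\ \ge\ \lambda(S)-\lambda^{K+1}(S)-1.
$$

*Proof.* Use (8) with the optimal $K$-cell grid. By (4), we may take $u=\lambda^{K-1}(A)$. ∎

For example, at $S=10^6$ we have $L\approx13.8$, and one, two and three layers guarantee at least $10.1$, $11.5$ and $11.9$. The strategy is pure, so its rates need not be hidden from the jammer.

### C. Jammers with at Most $K$ Levels

Call $[0,t_1],(t_1,t_2],\dots,(t_{n-1},t_n]$ the *cells* of an $n$-layer code.

**Lemma 4.** *If at most $K$ cells of a layered code contain levels of $y$, then some $K$-layer code has the same expected payoff against $y$.*

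*Proof.* Suppose that cell $i\ge2$ contains no level. Lowering $t_i$ to $t_{i-1}$ changes no payoff at any level, and it only relaxes (3). Layers $i-1$ and $i$ now share a threshold. Their bounds in (3) telescope, so they can be merged. If the first cell contains no level, the first layer contributes nothing and can be deleted. Repeat these steps. ∎

**Theorem 2.** *If $M\le K$, each of the three values lies in $[L-1,L]$.*

*Proof.* A grid whose cells have width at most $\epsilon$ satisfies $U(s)\le e^\epsilon(1-e^{-x})$. So (8) holds with $u=e^\epsilon-1$. At most $M$ cells contain levels of a given $y\in\mathbf Y_M$. Apply Lemma 4 and let $\epsilon\to0$. ∎

## V. Game Analysis

We now assume $K<M<\infty$ and define

$$
m=M-K,\qquad
\ell=\begin{cases}L,&K=1,\\ \lambda^{K-1}(A),&K\ge2,\end{cases}
\qquad a=\lambda(\theta\ell).\tag{9}
$$

In Subsections A and B, $a$ exceeds a sufficiently large absolute constant. All implied constants in this section are absolute. Since $\theta\ell=e^a-1$, we have

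$$
L\ge\ell\ge e^a-1,\qquad \frac1\theta\le\ell,\qquad \frac{a+\ln\ell}{\ell}=O\Big(\frac1a\Big).\tag{10}
$$

### A. A Strategy for the Jammer

The jammer uses two groups of levels. The upper group consists of $K-1$ *decoys*. Together they cost almost no average power, yet each is too damaging to be left out of the transmitter's table. This leaves the transmitter one threshold for the lower group of $m+1$ levels, which are placed on an optimal grid.

From $e^{-d(t)}=e^{-L}(1+P/(N+t))$ and $\theta P\le e^L$, we get

$$
e^{-d(t)}\le e^{-L}+\frac1{\theta t}\qquad(t>0).\tag{11}
$$

The loss that the jammer will enforce is

$$
\Delta=\min\Big\{D,\ a-\lambda^m(a)-\frac{2\ln a}{a}\Big\}\in[0,a].\tag{12}
$$

*1) The levels.* We define levels $J_0,\dots,J_{M-1}$ and write $d_j=d(J_j)$. We also set $d_M=L$, the loss when nothing is delivered.

Let $J_0=1/a$. Since $N+1/a\ge(N+1)/a$, we have $-\ln a\le d_0<0$. Put

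$$
x=\Delta-d_0\in(0,\ a+\ln a],
$$

and let $s$ be the optimal $m$-cell grid on $[0,x]$. Define $J_1,\dots,J_m$ by $d_j=\Delta-s_{m-j}$. These levels increase, and $J_m\le\rho$ because $d_m=\Delta\le D$.

Next let $\ell_1=\ell$ and $\ell_{i+1}=e^{\ell_i}-1$ for $1\le i<K$. Then $\ell_{i+1}\ge2\ell_i$, and $\ell_K=A$ when $K\ge2$. The decoys are

$$
J_{m+i}=\ell_{i+1}/\ell_i,\qquad 1\le i\le K-1.
$$

They increase with $i$ and are at most $A=\min\{L,\rho\}$. For $0<t\le L$, (11) gives $d(t)\ge\ln(\theta t)-1$. Together with (10), this yields

$$
d_{m+i}\ge\ell_i-2\ln\ell_i-2\ge\ell_i/2,\qquad 1\le i\le K.\tag{13}
$$

The case $i=K$ holds because $d_M=L\ge\ell_K$. In particular,

$$
H:=d_{m+1}-\Delta\ge\ell\,\big(1-O(1/a)\big)>0,\tag{14}
$$

so $d_0<d_1<\dots<d_M$.

*2) The probabilities.* Give level $J_j$ the probability

$$
y_j=\frac{d_j-d_{j-1}}{H}\quad(1\le j\le m),\qquad
y_j=\frac{x}{d_{j+1}}\quad(m<j<M).\tag{15}
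$$

By (13) and (14), these numbers sum to $O(a/\ell)<1$. The remaining probability goes to $J_0$.

*3) The average power.* Level $J_0$ costs at most $1/a$. Since $x\le2a$, the decoys cost at most

$$
\sum_{i=1}^{K-1}\frac{2a}{\ell_{i+1}/2}\cdot\frac{\ell_{i+1}}{\ell_i}\le\frac{8a}{\ell}=O\Big(\frac1a\Big).
$$

For $1\le j\le m$, (11) gives $\theta J_j\le e^{d_j}/(1-e^{\Delta-L})$. Therefore

$$
\sum_{j=1}^m y_jJ_j
\le\frac{\sum_{j=1}^m(d_j-d_{j-1})e^{d_j}}{\theta H(1-e^{\Delta-L})}
=\frac{e^\Delta\Phi_m(x)}{\theta H(1-e^{\Delta-L})}.
$$

The denominator is at least $e^a(1-O(1/a))$ by (10) and (14). By Lemma 2 and (6),

$$
\ln\Phi_m(x)\le\lambda^m(a+\ln a)\le\lambda^m(a)+\frac{\ln a}{a}.
$$

With (12), the total average power is thus at most $1-(\ln a)/a+O(1/a)\le1$. Hence $y\in\mathbf Y_M$.

*4) The payoff.* Consider any table of $K$ thresholds. Lower each threshold to the largest level not exceeding it, and discard it if there is none. This cannot reduce the payoff at any level. We may therefore regard the table as selecting at most $K$ levels.

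At level $j$ the payoff is $L-\xi$. Here $\xi=d_{j'}$, where $j'$ is the least selected index with $j'\ge j$, or $j'=M$ if there is none. In all cases $d_0\le\xi\le L$.

Suppose that some decoy $j$ is not selected. Since $d_0<0$,

$$
\mathbb E\xi\ge d_0+y_j(d_{j+1}-d_0)\ge d_0+x=\Delta.
$$

Otherwise all decoys are selected, and at most one of the indices $0,\dots,m$ is selected. If none is, then $\xi\ge d_{m+1}>\Delta$. If $k\le m$ is selected, then $\xi\ge d_k$ always. Moreover $\xi\ge d_{m+1}$ at levels $k+1,\dots,m$, whose total probability is $(\Delta-d_k)/H$. Hence

$$
\mathbb E\xi\ge d_k+\frac{\Delta-d_k}{H}\,(d_{m+1}-d_k)\ge\Delta.
$$

This proves the following lemma.

**Lemma 5.** *For $K<M<\infty$ and large $a$, the distribution (15) belongs to $\mathbf Y_M$ and satisfies $Z_K^{\rm gen}(y)\le L-\Delta$, with $\Delta$ given by (12).*

### B. A Strategy for the Transmitter

Fix any $y\in\mathbf Y_M$. We first analyze the bottom layer and then add the others.

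*1) The bottom layer.* Give this layer power $z$, and put

$$
\tilde\ell=\lambda(\theta z),\qquad \tilde a=\lambda(\theta\tilde\ell),\qquad B=\tilde\ell^{\,2}.\tag{16}
$$

Suppose that $\tilde a$ is large, and that the levels of $y$ in $[0,B]$ are $J_0<\dots<J_k$ with $k\le m$. The mean constraint gives $J_0\le1$. Write $g_i=\lambda(\theta J_i)$, so that $0\le g_0\le\ln2$.

With threshold $J_i$, the layer can carry the rate

$$
\ln\Big(1+\frac{z}{N+J_i}\Big)\ge\ln\Big(1+\frac{\theta z}{1+\theta J_i}\Big)\ge\tilde\ell-g_i.
$$

Let $v$ be the best expected payoff among these $k+1$ thresholds. Then $v\ge\tilde\ell-g_i-\tilde\ell\Pr[J>J_i]$ for every $i$. In terms of $\gamma=\tilde\ell-v-1/\tilde\ell$, this reads

$$
\tilde\ell\,\Pr[J>J_i]\ge\gamma-g_i+1/\tilde\ell.\tag{17}
$$

Markov's inequality gives $\Pr[J>J_k]=\Pr[J>B]\le1/\tilde\ell^{\,2}$. Hence $g_k\ge\gamma$.

We claim that

$$
\gamma\le\tilde a-\lambda^m(\tilde a)+O\Big(\frac{\ln\tilde a}{\tilde a}\Big).\tag{18}
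$$

We may assume $\gamma\ge\tilde a-\lambda(\tilde a)$, since otherwise (18) is immediate. Put $\bar g_i=\min\{g_i,\gamma\}$. Then $\bar g_0=g_0<\gamma=\bar g_k$. The mean constraint, (17) and summation by parts give

$$
\begin{aligned}
\theta\tilde\ell\ \ge\ \tilde\ell\,\mathbb E[\theta J]
&=\tilde\ell\int_0^\infty e^t\Pr[\lambda(\theta J)>t]\,dt\\
&\ge\sum_{i=1}^k\big(e^{\bar g_i}-e^{\bar g_{i-1}}\big)(\gamma-\bar g_{i-1})\\
&=\sum_{i=1}^k(\bar g_i-\bar g_{i-1})\big(e^{\bar g_i}-e^{g_0}\big).
\end{aligned}
$$

The points $\gamma-\bar g_i$, in reverse order, form a grid on $[0,\gamma-g_0]$ with at most $m$ cells. Since $\Phi_m(\gamma-1)\ge1/2$, it follows that

$$
e^{\tilde a}\ge e^\gamma\Phi_m(\gamma-1)-2\gamma\ge e^\gamma\Phi_m(\gamma-1)\big(1-4\gamma e^{-\gamma}\big).
$$

Taking logarithms and using the lower bound on $\gamma$,

$$
\tilde a\ge\gamma+\ln\Phi_m\big(\tilde a-\lambda(\tilde a)-1\big)-O(1/\tilde a).
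$$

Now (5) and (6) give (18). Since $\tilde\ell\ge\tilde a$, we have the following lemma.

**Lemma 6.** *In the notation (16), suppose that $\tilde a$ is large and that $y$ has at most $m+1$ levels in $[0,B]$. Then a bottom layer of power $z$, with some threshold at most $B$, has expected payoff at least*

$$
\tilde\ell-\tilde a+\lambda^m(\tilde a)-O\Big(\frac{\ln\tilde a}{\tilde a}\Big).
$$

*2) The general case.* For $K=1$, Lemma 6 applies with $z=P$, which gives $\tilde\ell=L$ and $\tilde a=a$. For $K\ge2$, choose $z$ so that $\tilde\ell=\ell+4\ln\ell$. By (10), we have $a\le\tilde a\le a+O(1/a)$. We distinguish two cases.

*Case 1: at most $m+1$ levels lie in $[0,B]$.* Apply Lemma 3 with this $z$, the optimal $(K-1)$-cell grid, and

$$
b=B,\qquad h=\ell^2,\qquad u=\lambda^{K-2}(A)=e^\ell-1.
$$

The grid condition holds by (4). We have $P+N+1=e^L/\theta$ and $N+1+z=e^{\tilde\ell}/\theta\ge\ell^4e^\ell$. Also $b+h(1+u)=O(\ell^2e^\ell)$. Hence the rate (7) is

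$$
R=L-\tilde\ell-O(\ell^{-2}).
$$

It is positive because $L\ge u=e^\ell-1$. These $K-1$ layers deliver at least $R-\ell^{-2}$ in expectation. Their thresholds are at least $B$, so the layer of Lemma 6 fits underneath them. The total expected payoff is at least

$$
L-a+\lambda^m(a)-O\Big(\frac{\ln a}{a}\Big).
$$

*Case 2: at least $m+2$ levels lie in $[0,B]$.* Then at most $K-2$ levels exceed $B$, and the transmitter can spend two layers on $[0,B]$. Apply Lemma 3 with $h=1$, $b=0$, no reserved power, and the grid

$$
0,\ \ln B,\ B,\ B+1,\ B+2,\ \dots
$$

truncated at the endpoint $x$ of that lemma. This grid satisfies

$$
U(s)\le\ln B+1+\frac{e^{-B}}{1-e^{-1}}\le\ln B+2,
$$

so we may take $u=\ln B+2$. At most $2+(K-2)$ cells contain levels, and Lemma 4 reduces the code to $K$ layers.

Concavity gives $\theta\ln\tilde\ell\le\theta\lambda(\tilde\ell)\le\tilde a$, so $\theta u\le2\tilde a+2$. By (8), the loss is at most $1+\lambda(2\tilde a+2)=O(\ln a)$. For large $a$, this is less than $a-\lambda(a)\le a-\lambda^m(a)$.

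Together, these cases prove the following lemma.

**Lemma 7.** *For $K<M<\infty$ and large $a$, every $y\in\mathbf Y_M$ satisfies*

$$
Z_K^{\rm lay}(y)\ge L-a+\lambda^m(a)-O\Big(\frac{\ln a}{a}\Big).
$$

### C. The Value of the Game

The two strategies match, which gives our main result.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $P,N>0$, $\rho\ge1$ and $1\le K<M\le\infty$. Define $a$ by (9), and put*

$$
G=\min\big\{D,\ a-\lambda^{M-K}(a)\big\}.
$$

*Then each $V\in\{V^{\rm lay}_{K,M},V_{K,M},V^{\rm gen}_{K,M}\}$ satisfies*

$$
\big|\,L-V-G\,\big|\le C_0\,\frac{\ln(e+a)}{1+a}.\tag{19}
$$

*Proof.* First let $M$ be finite and $a$ large. A single layer with threshold $\rho$ always earns $L-D$. This observation and Lemmas 1, 5 and 7 give (19).

If $a$ is below the absolute constant that those lemmas require, Theorem 1 gives $0\le L-V\le a+1$, while $0\le G\le a$. So (19) holds after enlarging $C_0$.

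Finally, let $M\to\infty$. The values decrease to their counterparts for $M=\infty$, and $\lambda^{M-K}(a)\to0$. ∎

Since $G\le a$, the error in (19) tends to zero whenever $G\to\infty$. In that regime, $K$ layers sent without knowledge of $J$ perform as well as $K$ rates selected by a genie.

### D. Transmitter Power Control

Transmit power is among the adaptable parameters named in [1]. Adapting it does not change our estimates.

**Theorem 4.** *Theorems 2 and 3 remain true, possibly with a larger $C_0$, if the transmitter may draw each packet's power $P'$ together with its code or table, independently of $J$, subject only to $\mathbb EP'\le P$.*

*Proof.* The lower bounds on the values remain valid. The error term in Appendix A does not depend on the power, so for the upper bounds it suffices to consider tables. Against $J=1$, Jensen's inequality bounds the payoff by $L$. It remains to treat $K<M<\infty$ and large $a$, for which we use the jammer (15).

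Fix a table whose thresholds are levels. Let $r=L-\xi$ be its payoff at power $P$. By concavity, its payoff at power $\beta P$ is

$$
\ln\big(1+\beta(e^r-1)\big)\le r+(\beta-1)(1-e^{-r})\le r+(\beta-1)+e^{-r}.
$$

Convexity on $[d_0,L]$ and $d_0<0$ give $e^{-r}=e^{\xi-L}\le e^{-L}+(\xi-d_0)/L$. Since $\mathbb E\xi\ge\Delta$ and $L\ge1$, the expected payoff is at most

$$
L-\Delta+\frac{\Delta-d_0}{L}+e^{-L}+(\beta-1).
$$

Averaging over the table and $\beta$ gives at most $L-\Delta+O(1/a)$. ∎

## VI. Special Cases at High SNR

In this section $N$ is fixed and $P\to\infty$. Implied constants may depend on $N$.

### A. Special Case I: A Peak-to-Average Ratio of at Least $L$

Suppose that $\rho\ge L$. Then $a=\lambda(\theta\lambda^K(S))$ for every $K$. By (11),

$$
D\ge d(L)\ge\ln(\theta L)-o(1)\ge a-o(1).
$$

Hence $G=a-\lambda^{M-K}(a)+o(1)$, uniformly in $K<M$. For fixed $K<M<\infty$,

$$
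a=\ln^{(K+1)}S+\ln\theta+o(1),\qquad \lambda^{M-K}(a)=\ln^{(M+1)}S+o(1).
$$

Theorem 3 now gives formula (1).

**Corollary 1.** *Fix $N$ and $K<M\le\infty$, and let $S\to\infty$ with $\rho\ge L$. Each of the three values equals*

$$
\ln S-\ln^{(K+1)}S+\ln^{(M+1)}S+\ln(N+1)+o(1),
$$

*where the third term is omitted if $M=\infty$.*

Thus there is an abrupt change at $M=K+1$. With $K$ levels the loss is at most $1$. With one more level, it already has the same leading term as with arbitrarily many.

Now let $K$ and $M>K$ depend on $S$. The loss lies between $a-\lambda(a)-O(1)$ and $a+O(1)$. It is therefore bounded if and only if $\lambda^K(S)$ is bounded. Let $\ln^*S$ be the least $j$ with $\ln^{(j)}S\le1$. Since $\ln(t+3)\le\ln t+2$ for $t\ge1$, induction gives

$$
\ln^{(j)}S\le\lambda^j(S)\le\ln^{(j)}S+2\qquad(0\le j\le\ln^*S).
$$

So $\lambda^K(S)$ is bounded if and only if $\ln^*S-K$ is bounded above.

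**Corollary 2.** *Fix $N$, and let $S\to\infty$ with $\rho\ge L$ and $M>K$. The loss stays bounded if and only if $K\ge\ln^*S-O(1)$.*

### B. Special Case II: Undivided Packets and the Randomization Gain

Let $K=1$, with freely chosen rates as in [1, Sec. VI-B]. Say that $y$ *forces the peak* if $Z_1(y)\le c(\rho)$. This is the situation $J_{\rm ave}\ge J_{\rm TH}$ of [1]. Let $\Gamma_M$ be the supremum of the ratios $\rho$ for which some $y\in\mathbf Y_M$ forces the peak. It is the largest randomization gain available at the given average power. Let $\Gamma_M^{\rm eq}$ be the same quantity when the levels are restricted to the $M$ equally spaced points from $0$ to $\rho$ used in [1].

Here $a=\lambda(\theta L)$ does not depend on $\rho$. By Lemma 5, the peak can be forced if

$$
d(\rho)\le a-\lambda^{M-1}(a)-\frac{2\ln a}{a}.
$$

By Lemma 7, it can be forced only if $d(\rho)\le a-\lambda^{M-1}(a)+o(1)$. So, uniformly in $M\ge2$,

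$$
d(\Gamma_M)=a-\lambda^{M-1}(a)+o(1).
$$

The identity $N+t=P/(e^{L-d(t)}-1)$ turns this into

$$
\Gamma_M=(1+o(1))\,L\,e^{-\lambda^{M-1}(a)}.
$$

Since $a=\lambda^2(S)+O(1)$, (6) gives $\lambda^{M-1}(a)=\lambda^{M+1}(S)+o(1)$.

For equally spaced levels, forcing the peak requires $c(0)\Pr[J=0]\le c(\rho)$. Every nonzero level is at least $\rho/(M-1)$, so

$$
1\ge\mathbb EJ\ge\frac{\rho}{M-1}\cdot\frac{c(0)-c(\rho)}{c(0)}\ge\frac{\rho\,d(\rho)}{(M-1)(L+O(1))}.
$$

Either $\rho<L/\ln L$, or (11) gives $d(\rho)\ge(1-o(1))\ln L$. In both cases $\rho\le(1+o(1))(M-1)L/\ln L$. We have proved the following.

**Corollary 3.** *For $K=1$, fixed $N$ and $S\to\infty$, uniformly over finite $M\ge2$,*

$$
\Gamma_M=(1+o(1))\,\frac{\ln S}{1+\lambda^M(S)},\qquad
\Gamma_M^{\rm eq}\le(1+o(1))\,\frac{(M-1)\ln S}{\ln\ln S}.
$$

No placement of levels gives a gain above $(1+o(1))\ln S$. To obtain a constant fraction of that gain, $\ln^*S-O(1)$ well-placed levels are necessary and sufficient. Equal spacing needs $\Omega(\ln\ln S)$ levels.

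## VII. Conclusion

We determined, up to a uniformly bounded error, how far the throughput in the Gaussian jamming game of [1] can be raised by dividing packets into $K$ parts. We also determined how far the jammer can lower it by placing $M$ levels well. When $M>K$, the jammer occupies all but one of the transmitter's layers at almost no cost in average power. Its remaining levels then act against the last layer. The spacing of the layers and the spacing of these remaining levels come from the same extremal problem, which explains the two iterated logarithms in (1).

Iterated logarithms grow very slowly and we have not optimized $C_0$. The asymptotic formulas therefore describe scaling, while Theorems 1 and 2 give explicit bounds at every SNR. We have not found the exact loss in the regime where it stays bounded.

## Appendix A: Arbitrary Codes and Genie-Aided Tables

The first inequality of Lemma 1 is the superposition coding theorem. For the second, we begin with a quantitative strong converse, obtained by Wolfowitz's Chebyshev argument [14].

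Suppose that a uniform message of rate $c(t)+\epsilon$, with $\epsilon>0$, is decoded with probability $p$ at jamming power $t$. Let $\imath$ be the log-likelihood ratio of the output density, given the transmitted codeword, to the density of $\mathcal N(0,(P+N+t)I_{2T})$. For each codeword, $\imath$ has mean at most $Tc(t)$ and variance at most

$$
T\,\frac{P^2+2P(N+t)}{(P+N+t)^2}\le T.
$$

The decoding sets are disjoint. So correct decoding together with $\imath\le T(c(t)+\epsilon/2)$ has probability at most $e^{-T\epsilon/2}$. Chebyshev's inequality then gives

$$
p\le e^{-T\epsilon/2}+\frac{4}{T\epsilon^2}.
$$

By conditioning, this also holds for randomized encoders and decoders. Use $p\le1$ when $\epsilon\le T^{-1/2}$, and the last bound otherwise. In both cases,

$$
p\,\epsilon\le5/\sqrt T.\tag{20}
$$

Now fix a $K$-part code and a distribution $y$ with levels $J_0<\dots<J_{M-1}$. Couple the channel outputs $Y_0,\dots,Y_{M-1}$ so that $Y_{j+1}$ is $Y_j$ plus independent Gaussian noise of variance $J_{j+1}-J_j$ per coordinate. Let $\tau_i$ be the largest $j$ for which the level-$j$ decoder recovers $W_i$ from $Y_j$. Put $\tau_i=-1$ if there is no such $j$.

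For a pattern $\sigma\in\{-1,\dots,M-1\}^K$ and $0\le k<M$, put

$$
R(\sigma,k)=\sum_{i:\,\sigma_i\ge k}R_i.
$$

A receiver that sees $Y_k$ can simulate all the noisier outputs. For each $i$ with $\sigma_i\ge k$, it can then estimate $W_i$ with the level-$\sigma_i$ decoder. All these estimates are correct with probability at least $\Pr[\tau=\sigma]$. Treating the other messages as encoder randomness, (20) gives

$$
\Pr[\tau=\sigma]\,\big(R(\sigma,k)-c(J_k)\big)\le5/\sqrt T.\tag{21}
$$

On the event $\tau=\sigma$, the rate delivered at level $j$ is at most $R(\sigma,j)$. This is zero if no $\sigma_i$ is at least $j$. Otherwise it equals $R(\sigma,k)$, where $k=\min\{\sigma_i:\sigma_i\ge j\}$. For this $k$, the number $c(J_k)$ is exactly the payoff at level $j$ of the table $\{J_{\sigma_i}:\sigma_i\ge0\}$, which has at most $K$ entries.

Average (21) over $j$ with weights $y_j$, and sum over $\sigma$. The throughput is at most

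$$
Z_K^{\rm gen}(y)+\frac{5(M+1)^K}{\sqrt T}.
$$

Letting $T\to\infty$ proves Lemma 1. ∎

## Appendix B: The Optimal Grid

Truncating a grid at a smaller endpoint cannot increase $U$, and repeating a point leaves $U$ unchanged. This gives both monotonicity claims of Lemma 2.

A minimizer exists by compactness. For $x>0$ it has no cell of zero width, since a repeated point could be moved inside another cell, which strictly lowers $U$. Write $\delta_i=s_i-s_{i-1}$. Stationarity in $s_i$, for $1\le i<n$, gives

$$
\delta_{i+1}e^{-s_i}=e^{-s_{i-1}}-e^{-s_i},\qquad\text{that is,}\qquad\delta_i=\lambda(\delta_{i+1}).\tag{22}
$$

Recursions of this kind are classical for optimal inspection times [15]. With $w=\delta_n$, (22) gives the stated widths. It also makes the sum defining $U$ telescope:

$$
\Phi_n(x)=\lambda^{n-1}(w)+1-e^{w-x}.\tag{23}
$$

Since $0<w\le x$, this proves the upper bounds in (4) and (5). The lower bound in (4) holds because an upper Riemann sum is at least the integral.

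It remains to prove the lower bound in (5). For $n=1$ it follows from $\Phi_1(x)=x$. For larger $n$ we use

$$
\lambda(t)\le t\ln2\quad(t\ge1),\qquad \lambda(t)\le\frac{3t}{3+t}\quad(0\le t\le1).
$$

The first inequality follows from concavity, and the second from comparing derivatives. The sequence $\lambda(x),\lambda^2(x),\dots$ therefore decreases at least geometrically until it is at most $1$, which takes $O(\ln x)$ steps. After $k$ further steps it is at most $3/(k+3)$.

If $n>x$, it follows that $\lambda^n(x)=O(1/x)$, and the lower bound in (4) suffices. If $2\le n\le x$, it follows that

$$
\lambda(w)\le x-w=\sum_{j=1}^{n-1}\lambda^j(w)\le\sum_{j=1}^{n-1}\lambda^j(x)=O(\ln x).
$$

In particular, $e^{w-x}\le1/(1+w)$. By (23),

$$
\Phi_n(x)\ge\big(1+\lambda^{n-1}(w)\big)\frac{w}{1+w}.
$$

Taking logarithms and using (6),

$$
\ln\Phi_n(x)\ge\lambda^n(w)-\frac1w\ge\lambda^n(x)-\frac{x-w}{1+w}-\frac1w=\lambda^n(x)-O\Big(\frac{\ln x}{x}\Big).
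$$

This proves Lemma 2. ∎
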